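# ON THE DIMENSION OF THE PROJECTIONS NEEDED IN PROJECTION PURSUIT DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection pursuit discrimination, in its non-sampling form, is compared with the best sum of $k$ arbitrary functions of $\ell$ projections each. No smoothness is assumed. If the pooled density is within fixed factors of a log-concave density, pursuit with $(\ell+1)$-dimensional projections comes within $\varepsilon$ of that sum in a number of stages bounded independently of the dimension and of the posterior. For $\ell=1$ and a normal pooled density, $(2k/\varepsilon)^{O(\log 2k)}$ planar stages suffice. For one-dimensional stages no bound exists, even when $k=2$. An application to the nearest neighbor error of projected data is given.

**Key Words**

Projection pursuit. Discrimination. Best $k$-term approximation. Nearest neighbor error.

## I. Introduction and Summary

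Jones [1] builds a discriminant one ridge function at a time, refits the coefficients at each stage, and shows convergence. The reason for using such a method is the hope that, whenever a short expansion discriminates well, a stagewise search will soon do as well. Convergence does not settle this. We show that the hope is false as it stands, and that one extra dimension in the projections makes it true.

The setting and earlier work are described in II. In III the pooled density is comparable to a log-concave density, which includes the cube treated in [1]. Pursuit in $\ell+1$ dimensions is shown to match every sum of $k$ functions of $\ell$ projections, up to $\varepsilon$, in $(2k\ell/\varepsilon)^{O(\min(d,k\ell))}$ stages when the comparison constants are fixed. The posterior may be any measurable function. The competing sum may have arbitrarily rough terms, nearly parallel directions and unlimited cancellation.

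In IV we take $\ell=1$ and reduce the count to $(2k/\varepsilon)^{O(\log 2k)}$. Planes achieve this for a normal pooled density, and three-dimensional projections achieve it for any density comparable to a normal one.

In V these results are expressed through nearest neighbor error, and the extra dimension is shown to be needed. Two terms may discriminate well although every $\ell$-dimensional projection is almost useless. One-dimensional pursuit may stay a fixed distance behind two ridge functions for any prescribed number of stages.

Throughout, the distribution is taken as known. We count stages, and do not bound the sample size or the work of searching for a projection.

## II. Background: Minimum Scatter, Views and the Cost of an Expansion

Let $X\in R^d$ have density $p_1$ with probability $\alpha$ and $p_2$ with probability $1-\alpha$. Let $Y$ be the indicator of class 2, and put
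$$p=\alpha p_1+(1-\alpha)p_2,\qquad \eta=E(Y\mid X).$$
Write $\|\cdot\|_p$ for the norm of $L_2(p)$. The limiting nearest neighbor error is $\epsilon_\infty=2E\,\eta(1-\eta)$ (see [1], [4]).

For a linear space $S$ containing the constants, let $W(S)$ be the least scatter $\alpha\operatorname{Var}_1f+(1-\alpha)\operatorname{Var}_2f$ among $f\in S$ with $E_1f=0$ and $E_2f=1$. Such an $f$ has covariance $\alpha(1-\alpha)$ with $Y$, and its variance exceeds its scatter by the same amount. Regressing $Y$ on $f$ gives
$$\frac1{W(S)}+\frac1{\alpha(1-\alpha)}=\frac1{\epsilon_\infty/2+\operatorname{dist}_p(\eta,S)^2}.\tag{1}$$
So minimizing scatter is the same as approximating $\eta$ by least squares.

Our regularity assumption is that, for a reference density $q$,
$$\kappa q\le p\le\Lambda q,\qquad 0<\kappa\le1\le\Lambda.\tag{2}$$
For $q$ uniform on a cube, the hypotheses of [1] imply (2) with suitable constants.

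An *$\ell$-view* is a subspace of dimension at most $\ell$. A function of the view depends only on the projection onto it. Let $R(k,\ell)$ consist of the sums of $k$ square integrable functions, each of some $\ell$-view, and set
$$\rho(k,\ell)=\operatorname{dist}_p(\eta,R(k,\ell)).$$

*Pursuit of dimension $\ell$* starts with the space $S_0$ of constants. Stage $M$ adjoins one function of an $\ell$-view to form $S_M$. Put $e_M=\operatorname{dist}_p(\eta,S_M)^2$. In the *exact* form, the new function minimizes $e_M$. For $\ell=1$ this is the non-sampling algorithm of [1, IV] with unrestricted univariate functions. A minimizer need not exist, so our upper bounds cover every run in which each stage obtains at least half the supremum of the possible decreases.

Projection pursuit goes back to [2], which already used planes, and [3]. The rates of Jones [5], Barron [6], and Barron, Cohen, Dahmen and DeVore [7] depend on the sum of the norms of the terms of a competing expansion. Comparisons with the *number* of terms, such as [8] and [9], assume incoherence or restricted isometry. Ridge functions have neither property. For example, $[\Phi(x+ty)-\Phi(x)]/t$ has two terms whose norms blow up as $t\to0$, while the sum tends to $y\Phi'(x)$.

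Vardi and Shamir [10] remove large weights from ReLU networks by increasing the depth. Eisenmann and Uschmajew [11] prove a bound for rank-two tensors. For normal data it says that a ridge function captures a fraction $1/e$ of the squared norm of any sum of two ridge functions of a single Hermite degree. Section V shows that no such statement survives when degrees are mixed. I know of no earlier bound on the number of stages that depends only on $k$ and $\varepsilon$, for views of fixed dimension and unrestricted terms.

Let $\mathcal B_\ell(K)$ be the set of finite sums $\sum h_i$ of functions of $\ell$-views whose *cost* $\sum\|h_i\|_p$ is at most $K$. The following argument is standard; see [7].

**Lemma 1.** Let $h\in\mathcal B_\ell(K)$. If $e_M\ge\|\eta-h\|_p^2+\varepsilon^2$, then the residual at stage $M$ has inner product at least $\varepsilon^2/2K$ with a unit function of some $\ell$-view. Hence pursuit of dimension $\ell$ has
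$$e_M\le\|\eta-h\|_p^2+\varepsilon^2\qquad\text{for }M\ge8K^2/\varepsilon^4.$$

*Proof.* The residual $r$ is orthogonal to $S_M$, so
$$e_M=(r,\eta)\le(r,h)+\tfrac12\left(e_M+\|\eta-h\|_p^2\right).$$
Thus $(r,h)\ge\varepsilon^2/2$, and one of the terms of $h$ gives the first assertion. The next stage then gains at least $\varepsilon^4/8K^2$. Since $e_0<1$, the second assertion follows. ∎

Below, $C$ denotes an absolute constant and $0<\varepsilon<1$.

## III. Expansions of Bounded Cost and a General Comparison Property

**Theorem 1.** Assume (2) with $q$ log-concave, and put
$$K=\left(\frac{2k\ell\Lambda}{\kappa\varepsilon}\right)^{C\min(d,k\ell)}.$$
For every posterior $\eta$ there is an $h\in\mathcal B_{\ell+1}(K)$ with $\|\eta-h\|_p\le\rho(k,\ell)+\varepsilon$. Consequently pursuit of dimension $\ell+1$ satisfies
$$e_M\le\rho(k,\ell)^2+4\varepsilon\qquad\text{for }M\ge8K^2/\varepsilon^4.\tag{3}$$

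The proof regroups a sum into $k$ pieces of controlled norm, each smooth in the directions transverse to one view. It starts from the classical fact that a product of transverse differences annihilates the sum (compare [12]). The related observation that the spectrum of a localized ridge sum lies in tubes is used in [13].

**Lemma 2.** Let $q$ be log-concave on $R^n$, let $f\in R(k,\ell)$ have $\|f\|_q=1$, and let $0<\sigma<1$. There are a function $0\le\chi\le1$ and a finite sum $h=\sum h_i$ of functions of $(\ell+1)$-views such that
$$q\{\chi\ne1\}\le\sigma^2,\qquad\|\chi f-h\|_q\le\sigma,\qquad\sum\|h_i\|_q\le(2kn/\sigma)^{Cn}.$$

*Proof.* We first select a convex body carrying most of the mass. Take $q$ upper semicontinuous, with maximum $q_*$ at $x_*$, and write $q=q_*e^{-V}$. Set
$$t=2n+4\log(2k/\sigma),\qquad\Omega=\{V\le t\},\qquad\tau=\frac{\sigma^2}{4(n+t)}.$$
Convexity gives $V((x+x_*)/2)\le V(x)/2$, so $E_qe^{V/2}\le2^n$. Hence $q(\Omega)\ge1-\sigma^2/4$.

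The assertion is affine invariant. By John's ellipsoid theorem we may therefore assume $B\subset\Omega\subset nB$, where $B$ is the unit ball. Since $V((1-s)x)\le V(x)+st$ for $0\le s\le1$,
$$q\big((1-3\tau)\Omega\big)\ge(1-3\tau)^ne^{-3\tau t}q(\Omega)\ge1-\sigma^2.\tag{4}$$
Convexity along rays from $x_*$ also gives
$$V(x)\ge t|x-x_*|/(2n)\qquad\text{when }|x-x_*|>2n.\tag{5}$$
Put $F=f1_\Omega$, and write $\|\cdot\|_L$ for the Lebesgue $L_2$ norm. Then
$$q_*\|F\|_L^2\le e^t.\tag{6}$$

Next we regroup the sum. Let $U_1,\dots,U_k$ be the views of $f$. Let $m$ be the least even integer with $m\ge t$, and set
$$\delta=\frac{\tau}{km\sqrt n},\qquad b=\frac{2\sqrt n}{\delta}.$$
Let $T_j$ be the $m$-th power of the operator that averages over a centered cube of side $\delta$ in $U_j^\perp$. These operators commute. Their Fourier multipliers lie in $[0,1]$, so $T_j$ and $I-T_j$ are contractions for $\|\cdot\|_L$.

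The operator $I-T_j$ annihilates functions of $U_j$, and the product $\prod_j(I-T_j)$ uses only shifts of length at most $\tau$. Since $(1-\tau)\Omega+\tau B\subset\Omega$, the function $\prod_j(I-T_j)F$ vanishes on $(1-\tau)\Omega$.

Obtain $\chi$ by averaging the indicator of $(1-2\tau)\Omega$ $m$ times over a centered $n$-dimensional cube of side $\delta$. It equals one on $(1-3\tau)\Omega$, so (4) gives the first assertion. It vanishes off $(1-\tau)\Omega$, so telescoping gives
$$\chi f=\sum_{j=1}^kF_j,\qquad F_j=\chi\,T_j\prod_{i<j}(I-T_i)F.$$

The uniform measure on one of our cubes has a derivative of total variation at most $b$ along any unit vector in its span. Put at most one derivative on each averaging factor and apply Leibniz's rule. For every unit $v\perp U_j$ we obtain
$$\|F_j\|_L\le\|F\|_L,\qquad\|\partial_v^mF_j\|_L\le(2b)^m\|F\|_L.\tag{7}$$

Finally we expand in the transverse variables. Fix $j$, and use coordinates $x\in U_j$ and $y\in U_j^\perp$. On the slab $|y|_\infty\le5n$, which contains the support of $F_j$, write
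$$F_j(x,y)=\sum_\nu u_\nu(x)\,e^{i\pi\nu\cdot y/(5n)},$$
where $\nu$ runs over integer vectors. Let $\tilde F_j$ be the sum over $|\nu|_\infty\le N=\lceil10nb\rceil$, extended periodically in $y$. By Parseval's formula and (7), the squared Lebesgue error on the slab is at most $n\pi^{-2m}\|F\|_L^2$.

On the periodic copy of the slab indexed by $\mu\ne0$, (5) gives $q\le q_*e^{-2t|\mu|_\infty}$. Moreover
$$\sum_{\mu\ne0}e^{-2t|\mu|_\infty}\le\sum_{r\ge1}3^{nr}e^{-2tr}\le2\cdot3^ne^{-2t}.$$
With (6), these estimates yield
$$\|F_j-\tilde F_j\|_q^2\le(n+2\cdot3^n)e^{-t}\le(\sigma/k)^2.$$
They also show that each Fourier term has squared $q$-norm at most $2e^t$. The real part of such a term depends only on $x$ and $\nu\cdot y$, so it is a function of an $(\ell+1)$-view.

Take $h=\sum_j\tilde F_j$. Its cost is at most $k(2N+1)^n(2e^t)^{1/2}$, which is at most $(2kn/\sigma)^{Cn}$. ∎

*Proof of Theorem 1.* Choose $f\in R(k,\ell)$ with $\|\eta-f\|_p\le\min(1,\rho(k,\ell)+\varepsilon/2)$. Then $\|f\|_q\le2/\sqrt\kappa$. The views of $f$ span a space of dimension $n\le\min(d,k\ell)$, and the marginal of $q$ on it is log-concave by Prékopa's theorem.

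Apply Lemma 2 on that space, after normalizing $f$, with $\sigma=\varepsilon\sqrt{\kappa/\Lambda}/6$. Since $0\le\eta\le1$,
$$\begin{aligned}\|\eta-h\|_p&\le\|\chi(\eta-f)\|_p+\|(1-\chi)\eta\|_p+\|\chi f-h\|_p\\&\le\|\eta-f\|_p+3\sigma\sqrt{\Lambda/\kappa}.\end{aligned}$$
The cost in $L_2(p)$ has the stated form, and Lemma 1 gives (3). ∎

## IV. Projection Pursuit with a Normal Reference Density

Lemma 2 keeps every transverse frequency in a box, which accounts for the exponent in Theorem 1. For normal $q$ and $\ell=1$ the exponent can be made logarithmic.

**Theorem 2.** Let $q$ be a nondegenerate normal density on $R^d$, and let $\eta$ be any posterior.

(a) If $p=q$, there is an $h\in\mathcal B_2(K)$ with $\|\eta-h\|_p\le\rho(k,1)+\varepsilon$, where
$$K=(2k/\varepsilon)^{C\log2k}.$$

(b) Under (2), there is such an $h$ in $\mathcal B_3(K)$, where
$$K=\big(2k\Lambda/(\kappa\varepsilon)\big)^{C\log2k}.$$

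Thus (3) holds with $\ell=1$ and these values of $K$, for pursuit of dimension two in case (a) and of dimension three in case (b).

By an affine change we take $q$ standard normal. Unmarked norms refer to $q$, and $h_0,h_1,\dots$ now denote the orthonormal Hermite polynomials. For real $g\in L_2(q)$, let $A_g$ be the self-adjoint operator on $L_2(q)$ with kernel $g((x+x')/\sqrt2)$. Then
$$\operatorname{tr}(A_gA_\eta)=(g,\eta),\qquad\|A_g\|_{HS}=\|g\|,$$
where $HS$ denotes the Hilbert–Schmidt norm.

For sequences $g=(g_a)$ and $\eta=(\eta_b)$ of real functions on $R^n$, write $|g|^2=\sum g_a^2$ and
$$\Delta^2=\sum_{a,b}\|A_{g_a}A_{\eta_b}\|_{HS}^2.$$
After the Bargmann transform, the $A_g$ are Hankel forms on Fock space, whose Schatten norms are studied in [15]. The next lemma is analogous to the inverse theorem for the swap norm on finite product spaces in [16].

**Lemma 3.** Suppose $E|g|^2\le1$ and $E|\eta|^2\le1$. Put $\gamma=(\Delta/2)^{2\log_2(8n)}$.

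(i) $\|\sum Z_{ab}A_{g_a}A_{\eta_b}\|_{HS}\le\Delta$ for every real matrix $Z$ of operator norm at most one.

(ii) $\sup_{w\in\mathbb C^n}|E\,g(X)e^{w\cdot X}|\,/\,\|e^{w\cdot X}\|\ge\gamma$.

(iii) If also $E|\eta|^4\le1$, then $\sup_{\omega\in R^n}|E\,g(X)e^{i\omega\cdot X}|\ge\gamma^6$.

*Proof.* We have $\Delta^2\le E|g|^2\,E|\eta|^2\le1$, and $\Delta$ is a seminorm in each argument. By approximation in $L_2$ or $L_4$, we may assume that the sequences are finite and consist of polynomials.

Let $E_v$ denote integration against $(\pi v)^{-n}e^{-|z|^2/v}$ on $\mathbb C^n$. The Bargmann transform [14],
$$G(z)=E\,g(X)e^{z\cdot X-z\cdot z/2},$$
takes $h_m$ to $z^m/\sqrt{m!}$ in each coordinate. It is an isometry into $L_2(E_1)$ and commutes with rotations. Let $H$ be the transform of $\eta$.

Take independent $Z_1,\dots,Z_4$ with law $E_1$, and write $Z_{(ij)}=(Z_i+Z_j)/\sqrt2$. For holomorphic polynomials,
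$$E\,F_1(Z_{(12)})\overline{F_2(Z_{(23)})}F_3(Z_{(34)})\overline{F_4(Z_{(41)})}=E_{1/2}\,F_1\bar F_2F_3\bar F_4.\tag{8}$$
Indeed, the first and third arguments are $(S\pm U)/\sqrt2$ and the other two are $(S\pm V)/\sqrt2$, with $S,U,V$ independent and of law $E_1$. The integrand is holomorphic in $U$ and antiholomorphic in $V$, so averaging sets both to zero.

By the isometry in $4n$ variables, (8) equals $\operatorname{tr}(A_{f_1}A_{f_2}A_{f_3}A_{f_4})$ when the $F_i$ are the transforms of real $f_i$. Therefore
$$\Delta^2=E_{1/2}|G|^2|H|^2,\qquad\Big\|\sum Z_{ab}A_{g_a}A_{\eta_b}\Big\|_{HS}^2=E_{1/2}\Big|\sum Z_{ab}G_a\bar H_b\Big|^2.$$
This proves (i). For the rest, assume $\Delta>0$.

We claim that for any vectors $G,H$ of holomorphic polynomials and any $v>0$,
$$\big(E_{v/2}|G|^2|H|^2\big)^4\le\big(E_v|G|^2\big)^2\big(E_v|H|^2\big)^2\,E_{v/4}|G|^4|H|^4.\tag{9}$$
By scaling take $v=1$. Let $\mathcal A$ be the operator whose kernel, with row index $(a,z)$ and column index $(b,z')$, is $(G_aH_b)((z+z')/2)$. Integrate this kernel against $\overline{G_a(z)H_b(z')}$ and sum over $a,b$. Averaging first over $z-z'$ shows that the result is $E_{1/2}|G|^2|H|^2$. Hence
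$$E_{1/2}|G|^2|H|^2\le\|\mathcal A\|_{op}\big(E_1|G|^2\,E_1|H|^2\big)^{1/2}.$$
On the other hand, (8) applied to the functions $(G_aH_b)(z/\sqrt2)$ gives
$$\|\mathcal A\|_{op}^4\le\operatorname{tr}(\mathcal A\mathcal A^*\mathcal A\mathcal A^*)=E_{1/4}|G|^4|H|^4.$$
This proves (9).

Now put $\psi=|G|^2|H|^2$ and $m_j=E_{2^{-j-1}}\psi^{2^j}$, so that $m_0=\Delta^2$. By (9), $m_0^4\le m_1$. Applying (9) with both vectors equal to $(G\otimes H)^{\otimes2^j}$ gives $m_{j+1}^4\le m_j^4m_{j+2}$.

Thus the sequence $\lambda_j=-2^{-j}\log m_j$ is concave, and $\lambda_1\le2\lambda_0$. It follows that $\lambda_j\le(j+1)\lambda_0$. With $N=2^j$ and $s=\max_z\psi(z)e^{-2|z|^2}$, we get
$$\Delta^{2N(j+1)}\le m_j=(2N/\pi)^n\int\big(\psi e^{-2|z|^2}\big)^N\,dz\le N^ns^{N-1}m_0.$$
Choose $j$ so that $2n\le N<4n$. Then $s\ge N^{-1}\Delta^{4(j+1)}\ge\gamma^2$.

Let the maximum be attained at $w=\xi+i\omega$. Noting that $\|e^{w\cdot X}\|=e^{|\xi|^2}$, set
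$$r_g=|G(w)|e^{-|w|^2/2}=e^{-|\xi|^2}|E\,g(X)e^{w\cdot X}|,$$
and define $r_\eta$ likewise. Both numbers are at most one, and their product is at least $\gamma$. This proves (ii).

Under the hypothesis of (iii), Hölder's inequality gives $r_\eta\le e^{-|\xi|^2/3}$. Let $\mu$ be the supremum in (iii). The entire function
$$\zeta\mapsto E\,g(X)e^{(\zeta\xi+i\omega)\cdot X}$$
has norm at most $\mu$ on $\operatorname{Re}\zeta=0$, and at most $e^{4|\xi|^2}$ on $0\le\operatorname{Re}\zeta\le2$. The three lines theorem at $\zeta=1$ gives $r_ge^{|\xi|^2}\le\mu^{1/2}e^{2|\xi|^2}$. Therefore
$$\mu\ge r_g^2e^{-2|\xi|^2}\ge r_g^2r_\eta^6\ge\gamma^6.\qquad∎$$

We also need an orthogonal version of the regrouping in Lemma 2. Fix unit vectors $\theta_1,\dots,\theta_k\in R^n$, and let
$$V_j^m=\operatorname{span}\{h_m(\theta_i\cdot x):i\le j\},\qquad V_0^m=\{0\}.$$
Let $\Pi_j$ be the orthogonal projection onto $\bigoplus_m(V_j^m\ominus V_{j-1}^m)$. Then $\Pi=\sum_j\Pi_j$ projects onto the closure of the ridge sums in these directions.

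**Lemma 4.** If $\varphi$ is in the range of $\Pi_j$, and $\nabla_\perp$ is the gradient along $\theta_j^\perp$, then
$$\|\nabla_\perp\varphi\|^2\le(j-1)(n-1)\|\varphi\|^2.$$

*Proof.* Different Hermite degrees contribute orthogonally to both sides. So take a unit $\varphi\in V_j^m\ominus V_{j-1}^m$ with $m\ge1$. Let $\varphi_1,\dots,\varphi_r$ be an orthonormal basis of $V=V_{j-1}^m$, where $r\le j-1$, and let $P'$ project onto $V'=V_{j-1}^{m-1}$.

Every directional derivative maps $V$ into $V'$. It maps $V$ onto $V'$ if its direction is orthogonal to none of the $\theta_i$. Hence $\dim V'\le r$.

A function $u$ of pure Hermite degree $a$ satisfies
$$\sum_i\|\partial_iu\|^2=a\|u\|^2,\qquad\sum_i\|\partial_i^*u\|^2=(a+n)\|u\|^2.$$
Bessel's inequality for $\varphi_1,\dots,\varphi_r,\varphi$ now gives
$$rm+\sum_i\|P'\partial_i\varphi\|^2\le\sum_i\|\partial_i^*P'\|_{HS}^2\le r(m-1+n).$$
Derivatives of $\varphi$ orthogonal to $\theta_j$ lie in $V'$, because they annihilate $h_m(\theta_j\cdot x)$. Taking $\theta_j$ as a coordinate axis proves the lemma. ∎

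*Proof of Theorem 2.* The cases $k=1$ and $d=1$ are trivial. Otherwise fix $f\in R(k,1)$, and work in a subspace $R^n$ containing its directions $\theta_j$, with $2\le n\le k$. Put
$$s=\lceil16k^4/\varepsilon^2\rceil,\qquad D=ks+1,\qquad K_0=(4kD^2/\varepsilon)^{12\log_2(8k)}.$$
Let $\nu_\ell(g)$ be the supremum of $(g,\varphi)$ over functions $\varphi$ of $\ell$-views with $\|\varphi\|\le1$. We claim that for real $g,\eta$ on $R^n$ of norm at most one,
$$|\operatorname{tr}(A_gA_\eta\Pi)|\le\varepsilon+K_0\,\nu_3(g),\tag{10}$$
and that $\nu_3$ may be replaced by $\nu_2$ when $|\eta|\le1$.

Fix $j$, and use coordinates $x_0=\theta_j\cdot x$ and $y\in\theta_j^\perp$. Let $Q$ project onto Hermite degree at most $s$ in $y$. Lemma 4 gives
$$\|(I-Q)\Pi_j\|_{op}\le k/\sqrt s.$$
Let $\mathcal W$ be spanned by the ridge polynomials in $y$ of degree at most $s$ whose directions are the projections of the $\theta_i$ onto $\theta_j^\perp$. Then $\dim\mathcal W\le D$. By the Hermite addition formula, $Q$ maps every $h_m(\theta_i\cdot x)$ into $L_2(x_0)\otimes\mathcal W$. If $P$ projects onto that space, it follows that $\|(I-P)\Pi_j\|_{op}\le k/\sqrt s$. Hence
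$$\|\Pi_j-P\Pi_jP\|_{op}\le2k/\sqrt s.\tag{11}$$

In an orthonormal basis of $\mathcal W$, the operator $P\Pi_jP$ is a sum of at most $D^2$ operators $T\otimes J$. Here $T$ is a contraction on $L_2(x_0)$, and $J$ is a matrix with a single nonzero entry, equal to one.

Expand $g=\sum h_a(x_0)g_a(y)$ and $\eta=\sum h_b(x_0)\eta_b(y)$, and let $\Delta_j$ be the quantity $\Delta$ for these sequences. Then
$$\operatorname{tr}\big(A_gA_\eta(T\otimes J)\big)=\operatorname{tr}\Big(\sum Z_{ab}A_{g_a}A_{\eta_b}J\Big),\qquad Z_{ab}=\operatorname{tr}(A_{h_a}A_{h_b}T).$$
The $A_{h_a}$ are orthonormal for the Hilbert–Schmidt inner product, so $\|Z\|_{op}\le1$. By Lemma 3(i), this trace has modulus at most $\Delta_j$. Since $A_gA_\eta$ has trace norm at most one, (11) gives
$$|\operatorname{tr}(A_gA_\eta\Pi)|\le\varepsilon/2+kD^2\max_j\Delta_j.$$

Suppose the left side exceeds $\varepsilon$. Then some $\Delta_j$ is at least $\varepsilon/(2kD^2)$, and the corresponding $\gamma$ satisfies $\gamma^6\ge1/K_0$. By Lemma 3(ii), the inner products of $g$ with unit functions $u(x_0)e^{w\cdot y}$, with $u$ complex, have supremum at least $\gamma$ in modulus. Absorb the phase in $u$ and take real parts. The resulting functions depend only on $x_0$, $\operatorname{Re}w\cdot y$ and $\operatorname{Im}w\cdot y$. Thus $\nu_3(g)\ge1/K_0$.

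If $|\eta|\le1$, then $\sum_b\eta_b(y)^2\le1$. Lemma 3(iii) lets us take $w$ purely imaginary, so $\nu_2(g)\ge1/K_0$. The trace in (10) never exceeds one in modulus, so both forms of the claim follow.

As a function of $x'$, the kernel $f((x+x')/\sqrt2)$ is a ridge sum in the directions $\theta_j$. Hence $A_f(I-\Pi)=0$. For unit $g$, and $\ell=3$ or $2$ as in the claim,
$$\begin{aligned}(g,\eta)&=\operatorname{tr}(A_gA_\eta\Pi)+\operatorname{tr}\big(A_gA_{\eta-f}(I-\Pi)\big)\\&\le\varepsilon+K_0\nu_\ell(g)+\|\eta-f\|.\end{aligned}$$
The convex set $\mathcal B_\ell(K_0)$, with costs measured in $L_2(q)$, has support function $K_0\nu_\ell$. Separating $\eta$ from its closure gives
$$\operatorname{dist}_q(\eta,\mathcal B_\ell(K_0))\le\|\eta-f\|+\varepsilon.\tag{12}$$

For (a), apply (12) with $\ell=2$ to the conditional expectation of the posterior given the projection onto $R^n$. The remainder of the posterior is orthogonal to all functions of that projection, so (12) persists on $R^d$.

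For (b), apply (12) with $\ell=3$ and with both $\eta$ and $f$ replaced by $f/\|f\|$. This approximates $f$ to within $2\varepsilon\|f\|$ at cost $K_0\|f\|$. Transfer the error and the cost to $L_2(p)$ by (2), using $\|f\|\le2/\sqrt\kappa$ as in Theorem 1.

In both cases, choose $f$ nearly optimal, rescale $\varepsilon$, and apply Lemma 1. ∎

## V. An Application to the Nearest Neighbor Error of Projected Data

### A. Detection of a Short Discriminant

The limiting nearest neighbor error of the data projected onto a view $U$ is
$$\epsilon_\infty(U)=2\alpha(1-\alpha)-2\operatorname{Var}E(\eta\mid U).$$
A view carrying no information about the class has error $2\alpha(1-\alpha)$.

**Corollary.** Assume (2) with $q$ log-concave. Suppose some nonconstant $f\in R(k,\ell)$ has $\operatorname{Cov}(f,Y)\ge\varepsilon\sqrt{\operatorname{Var}f}$. Then some $(\ell+1)$-view satisfies
$$\epsilon_\infty(U)\le2\alpha(1-\alpha)-\frac{\varepsilon^4}{8K^2},$$
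where $K$ is given by Theorem 1 at accuracy $\varepsilon^2/6$. If $\ell=1$ and $p$ is normal, $K$ may be taken from Theorem 2(a).

*Proof.* We have $\rho(k,\ell)^2\le e_0-\varepsilon^2$. The theorem supplies $h$ with $\|\eta-h\|_p^2\le e_0-\varepsilon^2/2$. By Lemma 1, $\eta-E\eta$ has inner product at least $\varepsilon^2/4K$ with a unit function of some $(\ell+1)$-view $U$. So $\operatorname{Var}E(\eta\mid U)\ge\varepsilon^4/16K^2$. ∎

### B. Need for the Extra Dimension

**Theorem 3.**

(a) Let $q$ be standard normal, or uniform on a centered cube, in $R^{\ell+1}$. For every $\beta>0$ there is a problem with $p=q$, $\alpha=1/2$ and $1/4\le\eta\le3/4$ having both of these properties:

- Some nonconstant $f\in R(2,\ell)$ has $\operatorname{Cov}(f,Y)\ge\frac1{10}\sqrt{\operatorname{Var}f}$.
- Every $\ell$-view has $\epsilon_\infty(U)\ge1/2-\beta$.

(b) For every $M\ge1$ there is a problem on $R^{M+2}$, with $p$ standard normal and $1/5\le\eta\le4/5$, on which exact one-dimensional pursuit is defined for $M$ stages and every such run has
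$$e_M\ge\rho(2,1)^2+10^{-3}.$$

*Proof.* (a) Use coordinates $(x,y)\in R^\ell\times R$. Divide the $x_1$-axis into intervals $I_1,\dots,I_J$ of equal probability, and set
$$u_j=1_{I_j}(x_1)\cos(\lambda_j|x|^2),\qquad u=\sum_ju_j,\qquad g_j=u_j\operatorname{sign}y,\qquad g=\sum_jg_j.$$
If all the $\lambda_j$ are large, the Riemann–Lebesgue lemma gives $\|u\|^2\ge1/3$. We choose them so far apart that each view detects at most one $g_j$.

Every $\ell$-view lies in a hyperplane $v^\perp$, with $v=(v_x,v_y)$ a unit vector. Since $|g_j|\le1$,
$$\|E(g_j\mid v^\perp)\|^2\le a_j(v):=\int_{v^\perp}\Big|\int(g_jq)(z+tv)\,dt\Big|\,dz.$$

For fixed $\lambda_j$, $a_j(v)\to0$ as $v_x\to0$. This holds because $g_jq$ is odd in $y$ and rotations act continuously on $L_1$.

Along a line in direction $v$, the phase has second derivative $2\lambda_j|v_x|^2$. The amplitude $1_{I_j}q\operatorname{sign}y$ has total variation at most a constant times the maximum of $q$ on the line. Van der Corput's lemma [17, Ch. VIII] bounds the integral by a constant times this variation, divided by the square root of the second derivative. Hence
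$$a_j(v)\le\frac{C_q}{\sqrt{\lambda_j}\,|v_x|},$$
where $C_q$ depends only on $q$.

Start with $\delta_0=1$. Choose $\lambda_j$ so large that $a_j(v)\le J^{-4}$ for $|v_x|\ge\delta_{j-1}$. Then choose $0<\delta_j<\delta_{j-1}$ so that the same bound holds for $|v_x|\le\delta_j$. For each $v$ at most one index escapes these bounds, and $\|g_j\|\le J^{-1/2}$ in any case. Thus every $\ell$-view satisfies
$$\|E(g\mid U)\|\le b:=J^{-1/2}+J^{-1}.\tag{13}$$

Take $\eta=1/2+g/4$. Then $\epsilon_\infty(U)\ge1/2-b^2/8$, which gives the second property for large $J$.

For the first, note that $y\,u(x)$ is a limit of members of $R(2,\ell)$. Indeed, choose a polynomial $\Phi$ with $\partial_1\Phi$ close to $u$, and let $t\to0$ in
$$\big[\Phi(x_1+ty,x_2,\dots,x_\ell)-\Phi(x)\big]/t.$$
For either choice of $q$,
$$\frac{\operatorname{Cov}(yu,Y)}{\sqrt{\operatorname{Var}(yu)}}=\frac{\|u\|\,E|y|}{4\sqrt{Ey^2}}\ge\frac14\sqrt{\frac2{3\pi}}>\frac1{10}.$$

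(b) Use the normal example with $\ell=1$. Put $c=1/(32M)$, and take $J$ so large that $b<c$. Let
$$g_0=g-E(g\mid y)=(u-Eu)\operatorname{sign}y.$$
Then $|g_0|\le2$ and $\|g_0\|^2\ge0.3$. Its conditional expectation on any line has norm at most $2b$, and it has no Hermite component of degree below two.

Let $\phi$ be an even function with values $\pm1$ and normal mean zero. Adjoin independent standard normal coordinates $z_1,\dots,z_M$, and set
$$\eta=\tfrac12+\tfrac18g_0(x,y)+c\sum_{i=1}^M\phi(z_i).$$
We show that each of the first $M$ stages adjoins one of the $\phi(z_i)$.

Suppose, after relabeling, that $S_m=\operatorname{span}\{1,\phi(z_1),\dots,\phi(z_m)\}$ with $m<M$. The residual is
$$r=g_0/8+c\sum_{i>m}\phi(z_i).$$
A candidate direction in the span of $z_1,\dots,z_m$ gains nothing. For any other candidate, let $\theta$ be its normalized component orthogonal to those coordinates. The enlarged space consists of functions of $z_1,\dots,z_m$ and $\theta\cdot X$. By independence, the gain is at most $\|E(r\mid\theta\cdot X)\|^2$.

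Conditioning on a normal variable with correlation $t$ multiplies Hermite degree $a$ by $t^a$. Writing $\theta_0$ for the $(x,y)$ part of $\theta$, we obtain
$$\|E(r\mid\theta\cdot X)\|\le\tfrac b4|\theta_0|^2+c\sum_{i>m}\theta_i^2\le c.$$
The second inequality is strict if $\theta_0\ne0$. The first is strict if $0<|\theta_i|<1$ for some $i>m$, because $\phi$ has components of degree above two.

The gain $c^2$ is attained by adjoining any remaining $\phi(z_i)$. Any candidate attaining it has $\theta$ along such a $z_i$, and the projection of $r$ onto the enlarged space must then equal $c\phi(z_i)$. This completes the induction.

Consequently $e_M=\|g_0\|^2/64$. Approximating a multiple of $y(u-Eu)$ by two ridge functions, as in (a), gives
$$\rho(2,1)^2\le(1-2/\pi)\|g_0\|^2/64+Mc^2.$$
The difference is at least $0.6/(64\pi)-1/1024$, which exceeds $10^{-3}$. ∎

For normal data, then, two is the least dimension of projection for which the number of stages needed to match $k$ ridge functions can be bounded in terms of $k$ and $\varepsilon$ alone. We have not shown that the exponents in Theorems 1 and 2 are best possible. In particular, we leave open whether the bound of Theorem 2 holds on the cube.
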